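\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\bf A Short Proof for the Deterministic Optimal Control of It\^o Systems with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Li, Xu and Zhang on linear quadratic control of It\^o systems with bounded random coefficients, nonnegative weights and deterministic controls. As in their theorem, the coupled stochastic Riccati-type equations are assumed to have a solution. The solution class, which they leave unspecified, is taken to be the usual regular one, with square-integrable feedback gain; an example shows that some such condition is needed. The main observation is that, in the cost, the nonlocal term of the Riccati-type equations becomes the derivative of a deterministic square. The solvability criterion, the controller, the optimal cost and the costate formula all follow from the resulting identity.
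\bigskip

\noindent\textbf{Keywords:} Deterministic optimal control; random coefficients; completion of squares; Volterra equation.
\end{abstract}

\section{Introduction}

Linear quadratic (LQ) control goes back to Kalman \cite{Kal} for deterministic systems and to Wonham \cite{Won} for stochastic ones. For random coefficients and adapted controls, the theory was begun by Bismut \cite{Bis}, and the associated Riccati equation was solved in general by Tang \cite{Tang}. Hu and Tang \cite{HT} allowed one of two controllers to be deterministic, the coefficients being deterministic as well.

Li, Xu and Zhang \cite{LXZ} combined random coefficients with a deterministic control. They introduced a system of coupled stochastic Riccati-type equations and, assuming it solvable, characterized unique solvability of the control problem and found the controller, the cost and the costate \cite[Theorem 1]{LXZ}. Later work treats the underlying forward-backward stochastic differential equations (FBSDEs) by discretization \cite{LXZ2}, and solves the discrete-time problem by decoupling \cite{LLFZ}. For adapted controls and randomly weighted mean-field terms, Wei and Yong \cite{WY} have recently developed a theory of operator-valued Riccati equations with transposition solutions.

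The proof in \cite{LXZ} starts from the proposed costate, which contains an integral of a family of semimartingales against mean-field terms. It computes the stochastic differential of this integral, applies It\^o's formula again to its product with the state, and substitutes it into the FBSDEs. Necessity also uses a maximum principle, whose proof is omitted, and a perturbation along eigenvectors.

In this paper the proposed costate is never differentiated. We pair the Riccati kernel with the state and take expectations first. The resulting deterministic function has a derivative that is linear in the control and does not involve the state. The nonlocal term in the cost is therefore an exact derivative, and the square is completed by exchanging two Lebesgue integrals; see (\ref{key}). The costate formula then comes from the vanishing derivative of a nonnegative quadratic at its zero. Besides It\^o's formula, only the basic existence results and estimates for linear stochastic equations are quoted. We also prove that the feedback law defines exactly one admissible control, which \cite{LXZ} leaves implicit. No solution class is named in \cite{LXZ}; we work with regular solutions, whose gain is square integrable, and discuss this convention in Remark~\ref{rem:class}.

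Several ingredients are known. The identity of Lemma~\ref{lem:square} at initial time zero is \cite[(17)]{LXZ}; our contribution is its derivation and the deduction of the whole theorem from it. Lemma~\ref{lem:mp} is the usual convex perturbation argument, as in \cite[Theorem 2.1]{HT}. Regular solutions, the Lyapunov representation of the cost and the change of control variable are modelled on the adapted theory; see \cite{SLY}, in particular Lemmas 2.3 and 2.5. Identifying the costate with the gradient of the value is classical \cite[Chapter 5]{YZ}. So is the link between LQ feedback and Volterra factorization \cite{GK,Mil}, although no factorization theorem is used here.

Section 2 states the problem, Section 3 contains the theorem and its proof, and Section 4 concludes.

\emph{Notation}: A prime denotes transposition and $Y^{\dagger}$ is the Moore--Penrose inverse of $Y$. For symmetric $Y$, we write $Y\ge0$ ($Y>0$) if it is positive semi-definite (definite). The filtration $\{\mathcal F_t\}$ is the augmented one generated by a scalar Brownian motion $w$ and an independent square-integrable initial state $x_0$, which may be constant. $L^2(\mathcal F_s)$ is the space of square-integrable $\mathcal F_s$-measurable vectors in $\mathbb R^n$. The letter $c$ denotes constants depending only on $T$, the dimensions and the bounds on the coefficients.

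\section{Problem Statement}

The state $x(t)\in\mathbb R^n$ and the control $u(t)\in\mathbb R^m$ are related by
\begin{equation}\label{state}
dx(t)=[A_tx(t)+B_tu(t)]\,dt+[C_tx(t)+D_tu(t)]\,dw(t).
\end{equation}
For the initial condition $x(s)=\xi\in L^2(\mathcal F_s)$, where $0\le s\le T$, the cost is
\begin{equation}\label{cost}
J_s(\xi,u)=E\Big\{\int_s^T[x'(t)Q_tx(t)+u'(t)R_tu(t)]\,dt+x'(T)P_Tx(T)\Big\}.
\end{equation}
The admissible controls are the deterministic functions in $\mathcal U=L^2(0,T;\mathbb R^m)$.

\begin{assumption}\label{ass}
$A,B,C,D,Q,R$ are bounded and progressively measurable, $P_T$ is bounded and $\mathcal F_T$-measurable, and $Q_t\ge0$, $R_t\ge0$, $P_T\ge0$.
\end{assumption}

\begin{problem}\label{prob}
Minimize $J_0(x_0,u)$ over $u\in\mathcal U$.
\end{problem}

\begin{remark}\label{rem:facts}\rm
We use the following standard facts; for (a) and (b) see \cite[Chapters 1 and 7]{YZ}.
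\begin{itemize}
\item[(a)] Equation (\ref{state}) has a unique solution, and $E\sup_t|x(t)|^2\le c(E|\xi|^2+\int|u|^2dt)$. If $\xi$ is bounded and $u=0$, then $E\sup_t|x(t)|^4<\infty$.
\item[(b)] A linear backward equation (BSDE) with bounded coefficients, whose terminal value $\zeta$ and free term $f$ are square integrable, has a unique square-integrable solution $(Y,Z)$, and
\[
E\sup_t|Y_t|^2+E\int|Z_t|^2dt\le c\,E\Big(|\zeta|^2+\int|f_t|^2dt\Big).
\]
Solutions of BSDEs are always meant in this class.
\item[(c)] If an It\^o process $X$ with drift $f$ satisfies $E\sup_t|X_t|+E\int|f_t|dt<\infty$, then $EX_b-EX_a=E\int_a^bf_t\,dt$, because its local martingale part is dominated by an integrable variable. By the Cauchy--Schwarz inequality, this applies to the product of a state in (a) and a process $Y$ in (b).
\end{itemize}
\end{remark}

\section{Main Result}

We begin with the maximum principle, in a form that also lets the initial state vary. The costate of a solution $x$ of (\ref{state}) is defined by
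\begin{equation}\label{costate}
dp(t)=-[A_t'p(t)+C_t'q(t)+Q_tx(t)]\,dt+q(t)\,dw(t),\qquad p(T)=P_Tx(T).
\end{equation}
Put $g(t)=E[B_t'p(t)+D_t'q(t)+R_tu(t)]$. The FBSDEs of Problem~\ref{prob} consist of (\ref{state}) with $x(0)=x_0$, equation (\ref{costate}), and the condition $g=0$ a.e.

\begin{lemma}\label{lem:mp}
Under Assumption~\ref{ass}, for $\xi,\eta\in L^2(\mathcal F_s)$ and $u,h\in\mathcal U$,
\begin{equation}\label{expand}
J_s(\xi+\eta,u+h)=J_s(\xi,u)+2E[\eta'p(s)]+2\int_s^Th'(t)g(t)\,dt+J_s(\eta,h),
\end{equation}
where $p$ and $g$ correspond to $(\xi,u)$. Consequently, $u$ solves Problem~\ref{prob} if and only if it solves the FBSDEs together with its state and costate.
\end{lemma}

\noindent\emph{Proof.} Let $z$ be the state corresponding to $(\eta,h)$. The drift of $z'p$ is $h'(B'p+D'q)-z'Qx$, so
\[
E\Big\{\int_s^T(z'Qx+h'Ru)\,dt+z'(T)P_Tx(T)\Big\}=E[\eta'p(s)]+\int_s^Th'g\,dt.
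\]
Expanding the cost of the state $x+z$ gives (\ref{expand}). For the last assertion take $s=0$, $\eta=0$. If $g=0$, then $u$ is optimal because $J_0(0,h)\ge0$. If $u$ is optimal, the term linear in $h$ must vanish, so $g=0$. \eop

The coupled stochastic Riccati-type equations of \cite{LXZ} are
\begin{align}
dP_t&=-[Q_t+P_tA_t+A_t'P_t+C_t'P_tC_t+\bar P_tC_t+C_t'\bar P_t]\,dt+\bar P_t\,dw(t),\label{R1}\\
dM(t,\theta-t)&=-[M(t,\theta-t)A_t+\bar M(t,\theta-t)C_t]\,dt+\bar M(t,\theta-t)\,dw(t),\label{R2}\\
M(t,0)&=S_t-\int_t^TE[M(t,\theta-t)B_t+\bar M(t,\theta-t)D_t]'\,\Upsilon_\theta^{\dagger}M(t,\theta-t)\,d\theta.\label{R3}
\end{align}
Here $0\le t\le\theta\le T$, the terminal value in (\ref{R1}) is $P_T$, and
\[
S_t=B_t'P_t+D_t'\bar P_t+D_t'P_tC_t,\qquad \Upsilon_t=E[R_t+D_t'P_tD_t].
\]
In \cite{LXZ}, equation (\ref{R3}) is written with $\Upsilon_\theta^{-1}$. Using $\Upsilon_\theta^\dagger$ includes that case and avoids presupposing invertibility in the proof of necessity.

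A solution is understood to be jointly measurable, with (\ref{R2}) holding for a.e.\ $\theta$ and (\ref{R3}) holding almost surely for a.e.\ $t$. We call it \emph{regular} if
\begin{equation}\label{regular}
E\int_0^T|\Upsilon_t^\dagger M(t,0)|^2dt<\infty
\qquad\text{and}\qquad
\Upsilon_t\Upsilon_t^\dagger M(t,0)=M(t,0)\quad\text{a.e.}
\end{equation}
The second condition is automatic when $\Upsilon_t$ is invertible. When $\Upsilon^{-1}$ is bounded, the first holds for every square-integrable $M(\cdot,0)$.

\begin{theorem}[{\cite[Theorem 1]{LXZ}}]\label{thm}
Suppose that Assumption~\ref{ass} holds and that (\ref{R1})--(\ref{R3}) have a regular solution. Then Problem~\ref{prob} has a unique solution if and only if $\Upsilon_t>0$ for a.e.\ $t\in[0,T]$. If $\Upsilon_t^{-1}$ exists for every $t$, ``a.e.'' may be replaced by ``every''.

When these equivalent conditions hold, the feedback law
\begin{equation}\label{feedback}
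u(t)=-\Upsilon_t^{-1}E[M(t,0)x(t)]
\end{equation}
defines exactly one control in $\mathcal U$. This control is optimal, with cost
\begin{equation}\label{value}
E\Big\{x_0'P_0x_0-\int_0^T(M(0,\theta)x_0)'\,\Upsilon_\theta^{-1}E[M(0,\theta)x_0]\,d\theta\Big\}.
\end{equation}
Moreover, the FBSDEs have a unique solution, and for each $t\in[0,T]$, almost surely,
\begin{equation}\label{decouple}
p(t)=P_tx(t)-\int_t^TM(t,\theta-t)'\,\Upsilon_\theta^{-1}E[M(t,\theta-t)x(t)]\,d\theta.
\end{equation}
\end{theorem}

For the proof, write $\|a\|_t^2=a'\Upsilon_ta$ and set
\[
K(t,\theta)=\Upsilon_\theta^\dagger M(t,\theta-t),\qquad
\bar K(t,\theta)=\Upsilon_\theta^\dagger\bar M(t,\theta-t),\qquad
G(t,\theta)=E[K(t,\theta)B_t+\bar K(t,\theta)D_t].
\]
The transposed pair $(P',\bar P')$ also solves (\ref{R1}), so $P$, $\bar P$ and $\Upsilon$ are symmetric by uniqueness. By (\ref{regular}) and $\Upsilon^\dagger=\Upsilon^\dagger\Upsilon\Upsilon^\dagger$, equation (\ref{R3}) reads
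\begin{equation}\label{R3K}
S_t=\Upsilon_tK(t,t)+\int_t^TG(t,\theta)'\,\Upsilon_\theta K(t,\theta)\,d\theta.
\end{equation}
For fixed $\theta$, the pair $(K,\bar K)$ satisfies the linear BSDE (\ref{R2}) on $[0,\theta]$. Hence Remark~\ref{rem:facts}(b) gives
\begin{equation}\label{bound}
\sup_{t\le\theta}E|K(t,\theta)|^2+\int_0^\theta|G(t,\theta)|^2dt\le\kappa(\theta):=c\,E|K(\theta,\theta)|^2,
\end{equation}
and $\kappa\in L^1(0,T)$ by (\ref{regular}).

\begin{lemma}\label{lem:square}
Under the hypotheses of Theorem~\ref{thm}, $0\le\Upsilon_t\le cI$ for every $t$. For all $s\in[0,T]$, $\xi\in L^2(\mathcal F_s)$ and $u\in\mathcal U$,
\begin{equation}\label{square}
J_s(\xi,u)=V_s(\xi)+\int_s^T\big\|u(t)+E[K(t,t)x(t)]\big\|_t^2\,dt,
\end{equation}
where $V_s(\xi)=E[\xi'P_s\xi]-\int_s^T\|E[K(s,\theta)\xi]\|_\theta^2\,d\theta$.
\end{lemma}

\noindent\emph{Proof.} By (\ref{state}) and (\ref{R1}), the drift of $x'Px$ is $-x'Qx+u'D'PDu+2u'Sx$. Whenever Remark~\ref{rem:facts}(c) applies to this process, we obtain, since $u$ is deterministic,
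\begin{equation}\label{lyap}
J_s(\xi,u)=E[\xi'P_s\xi]+\int_s^T\Big(\|u(t)\|_t^2+2u'(t)E[S_tx(t)]\Big)dt.
\end{equation}
It applies when $\xi$ is bounded and $u=0$, because $\sup|P|$ and $\sup|x|^2$ are then square integrable. Thus $0\le E[\xi'P_s\xi]=J_s(\xi,0)\le cE|\xi|^2$. Taking $\xi=a\mathbf 1_F$ with $a\in\mathbb R^n$, $F\in\mathcal F_s$, and using the continuity of $P$, we get $0\le P\le cI$, and hence $0\le\Upsilon_t\le cI$. As $P$ is bounded and $S$ is square integrable, Remark~\ref{rem:facts}(c) now applies for all $\xi$ and $u$.

Put $y(t,\theta)=E[K(t,\theta)x(t)]$. By (\ref{state}) and (\ref{R2}), the drift of $K(\cdot,\theta)x$ is $(KB+\bar KD)u$. Therefore
\begin{equation}\label{y}
y(t,\theta)=E[K(s,\theta)\xi]+\int_s^tG(r,\theta)u(r)\,dr,\qquad s\le t\le\theta.
\end{equation}
In particular $\partial_t\|y(t,\theta)\|_\theta^2=2u'(t)G(t,\theta)'\Upsilon_\theta y(t,\theta)$. Inserting (\ref{R3K}) into the cross term of (\ref{lyap}) and exchanging the order of integration, we find
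\begin{equation}\label{key}
\begin{split}
\int_s^T2u'(t)E[S_tx(t)]\,dt
&=\int_s^T2u'(t)\Upsilon_ty(t,t)\,dt+\int_s^T\!\!\int_s^\theta\partial_t\|y(t,\theta)\|_\theta^2\,dt\,d\theta\\
&=\int_s^T\Big(2u'(t)\Upsilon_ty(t,t)+\|y(t,t)\|_t^2-\|y(s,t)\|_t^2\Big)dt.
\end{split}
\end{equation}
Fubini's theorem applies because, by (\ref{bound}) and the Cauchy--Schwarz inequality,
\[
\int_s^\theta|u(t)|\,|G(t,\theta)|\,E|K(t,\theta)x(t)|\,dt\le\kappa(\theta)\,\|u\|_{L^2}\big(E\sup_t|x(t)|^2\big)^{1/2}.
\]
Substituting (\ref{key}) into (\ref{lyap}) gives (\ref{square}). \eop

\noindent\emph{Proof of Theorem~\ref{thm}.} Take $s=0$, $\xi=x_0$, and let $v(t)=u(t)+E[K(t,t)x(t)]$. By (\ref{y}),
\[
v=(I+\mathcal G)u+E[K(0,\cdot)x_0],\qquad(\mathcal Gu)(t)=\int_0^tG(r,t)u(r)\,dr.
\]
By (\ref{bound}), $E[K(0,\cdot)x_0]\in\mathcal U$ and $|(\mathcal Gu)(t)|^2\le\kappa(t)\int_0^t|u|^2dr$. Induction on $j$ gives
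\[
\int_0^t|\mathcal G^ju|^2dr\le\frac1{j!}\Big(\int_0^t\kappa\,dr\Big)^j\|u\|_{L^2}^2,
\]
so the Neumann series for $(I+\mathcal G)^{-1}$ converges. Hence $u\mapsto v$ is a bijection of $\mathcal U$. By Lemma~\ref{lem:square}, the cost equals $V_0(x_0)+\int_0^Tv'\Upsilon v\,dt$ with $\Upsilon\ge0$. Its minimum is therefore $V_0(x_0)$, and the optimal controls correspond exactly to the $v\in\mathcal U$ with $\Upsilon_tv(t)=0$ a.e.

\emph{Sufficiency:} If $\Upsilon_t>0$ a.e., the only such $v$ is $0$. So there is exactly one optimal control. The equation $v=0$ is (\ref{feedback}), and $V_0(x_0)$ is (\ref{value}).

\emph{Necessity:} Each column of the bounded measurable matrix $I-\Upsilon_t^\dagger\Upsilon_t$ is such a $v$. If the optimal control is unique, these columns vanish a.e., so $\Upsilon_t$ is invertible a.e. Since $\Upsilon_t\ge0$ for every $t$, we have $\Upsilon_t>0$ wherever it is invertible. This also proves the assertion about every $t$.

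\emph{Costate:} By Lemma~\ref{lem:mp}, the unique optimal control $u$, with its state and costate, is the only solution of the FBSDEs. Fix $s\in[0,T]$ and $\eta\in L^2(\mathcal F_s)$. By (\ref{square}), the quadratic polynomial
\[
\varphi(\varepsilon)=J_s(x(s)+\varepsilon\eta,u)-V_s(x(s)+\varepsilon\eta)
\]
is nonnegative, and $\varphi(0)=0$ because $v=0$. Its linear coefficient must vanish. By (\ref{expand}) and the definition of $V_s$, this means that
\[
E\Big[\eta'\Big(p(s)-P_sx(s)+\int_s^TK(s,\theta)'\,\Upsilon_\theta E[K(s,\theta)x(s)]\,d\theta\Big)\Big]=0.
\]
The vector in parentheses belongs to $L^2(\mathcal F_s)$ by (\ref{bound}). As $\eta$ is arbitrary, it is zero, which is (\ref{decouple}). \eop

For deterministic data we recover the formulas of \cite[Section 4.2]{HT}.

\begin{corollary}
Let the data in Assumption~\ref{ass} be deterministic, so that $P$ is deterministic and $\bar P=0$. Suppose that $\Upsilon_t\ge\delta I$ for some $\delta>0$, and let $\Pi$ be a solution on $[0,T]$ of
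\[
\dot\Pi+\Pi A+A'\Pi+C'PC+Q-L'\Upsilon^{-1}L=0,\qquad\Pi_T=P_T,\qquad L:=B'\Pi+D'PC.
\]
Then the unique optimal control is $u(t)=-\Upsilon_t^{-1}L_tEx(t)$, and $p(t)=P_t[x(t)-Ex(t)]+\Pi_tEx(t)$.
\end{corollary}

\noindent\emph{Proof.} Let $\Phi$ be the transition matrix of $A$. Then $M(t,\theta-t)=L_\theta\Phi(\theta,t)$ and $\bar M=0$ satisfy (\ref{R2}) and (\ref{regular}). Variation of constants gives $P_t-\Pi_t=\int_t^TM(t,\theta-t)'\Upsilon_\theta^{-1}M(t,\theta-t)\,d\theta$. The right side of (\ref{R3}) is therefore $S_t-B_t'(P_t-\Pi_t)=L_t$, and Theorem~\ref{thm} applies. \eop

\begin{remark}\label{rem:class}\rm
Neither condition in (\ref{regular}) can simply be dropped. In (i) and (ii), let $n=m=T=1$, $A=C=D=0$ and $B=1$.

(i) Take $Q=0$, $P_T=1$, $x_0=1$, $R_0=1$, and $R_t=t$ for $t>0$. Then $P=1$ and $\Upsilon_t=R_t>0$ for every $t$. Equations (\ref{R2})--(\ref{R3}) have the bounded solution $M(t,\theta-t)=(1-\ln\theta)^{-1}$, extended by $0$ at $\theta=0$, with $\bar M=0$. The cost $\int_0^1tu^2dt+(1+\int_0^1u\,dt)^2$ is positive for every $u$. For $u(t)=-\mathbf 1_{[\varepsilon,1]}(t)/(t\ln(1/\varepsilon))$ it equals $1/\ln(1/\varepsilon)$, which tends to $0$ with $\varepsilon$. So no optimal control exists, and the statement in \cite{LXZ} has to be read with some admissibility condition.

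(ii) Take $Q=1$, $R=P_T=0$ and $x_0=0$. Then $\Upsilon=0$, and $M(t,\theta-t)=1-\theta$, $\bar M=0$ solve (\ref{R2})--(\ref{R3}) with zero gain. Yet $u=0$ is the only minimizer of $\int_0^1x^2dt$. So the second condition is needed once singular $\Upsilon$ is allowed.

(iii) One may instead take $\Upsilon_t$ to be invertible and assume, as is tacitly done in \cite{LXZ}, that (\ref{feedback}) defines exactly one admissible control. The Neumann series is then unnecessary. The remaining argument gives all the conclusions under the weaker condition $E\int_0^T|\Upsilon_t^{-1/2}M(t,0)|^2dt<\infty$, because it needs (\ref{bound}) only for $\Upsilon_\theta^{1/2}K$ and $\Upsilon_\theta^{1/2}G$.
\end{remark}

\section{Conclusion}

For regular solutions of the coupled Riccati-type equations, the theorem of Li, Xu and Zhang follows from the identity (\ref{square}). Minimizing over the control gives the solvability criterion, the controller and the cost, and varying the initial state gives the costate. It\^o's formula is applied only to the products $z'p$, $x'Px$ and $Kx$, none of which contains a mean-field term or an integral over $\theta$. The nonlocal part of the problem is handled by the deterministic computation (\ref{key}).

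\begin{thebibliography}{99}
\bibitem{Kal} R. E. Kalman, Contributions to the theory of optimal control, \emph{Bol. Soc. Mat. Mexicana} 5 (1960), 102--119.
\bibitem{Won} W. M. Wonham, On a matrix Riccati equation of stochastic control, \emph{SIAM J. Control} 6 (1968), 681--697.
\bibitem{Bis} J.-M. Bismut, Linear quadratic optimal stochastic control with random coefficients, \emph{SIAM J. Control Optim.} 14 (1976), 419--444.
\bibitem{Tang} S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, \emph{SIAM J. Control Optim.} 42 (2003), 53--75.
\bibitem{HT} Y. Hu and S. Tang, Mixed deterministic and random optimal control of linear stochastic systems with quadratic costs, arXiv:1708.06547.
\bibitem{LXZ} H. Li, J. Xu and H. Zhang, Deterministic optimal control of It\^o stochastic systems with random coefficients, arXiv:1903.00808.
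\bibitem{LXZ2} H. Li, J. Xu and H. Zhang, Solution to forward-backward stochastic differential equations with random coefficients and application to deterministic optimal control, \emph{IEEE Trans. Automat. Control} 67 (2022), 6888--6895.
\bibitem{LLFZ} H. Li, X. Li, M. Fu and H. Zhang, Deterministic optimal control for discrete-time systems with multiplicative noises and random coefficients, \emph{Automatica} 150 (2023), 110852.
\bibitem{WY} Q. Wei and J. Yong, Mean-field stochastic linear-quadratic control problems with random coefficients: an operator-theoretic Lyapunov--Riccati framework, arXiv:2612.20399.
\bibitem{SLY} J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, arXiv:1508.02163.
\bibitem{YZ} J. Yong and X. Y. Zhou, \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}, Springer, New York, 1999.
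\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}, American Mathematical Society, Providence, 1970.
\bibitem{Mil} M. H. Milman, Approximating the linear quadratic optimal control law for hereditary systems with delays in the control, JPL Publication 87-6, 1987.
\end{thebibliography}

\end{document}
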